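# Lower Bounds and the Effective Sample Size for Sample Compressed Gibbs Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound for sample compressed Gibbs classifiers divides a divergence term $K$ and a confidence term $L=\ln\frac1\delta$ by the harmonic mean of the number of examples outside the compression set. We determine how far this can be improved. For every distribution of the compression set size, we construct a scheme with zero empirical risk whose true risk approaches an explicit function $\Phi(K,L)$. This holds up to additive constants in $K$ and $L$, provided each compression set leaves out many more than $K+L$ examples.

For priors that treat index sets of equal size alike, we prove matching upper bounds. If the posterior also treats them alike, $\Phi$ itself is a valid bound on $m$ examples after adding $O(\ln m)$ to $K$. For arbitrary posteriors, with the risk truncated at $1/2$, a constant multiple of $\Phi(K+1,L)$ is valid. The harmonic mean is thus the right denominator for the divergence, while for the confidence term it can be too small by a factor of order $\ln m$, and by no more.

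## 1 Introduction

In the sample compression framework [Littlestone and Warmuth, 1986, Floyd and Warmuth, 1995], a classifier is rebuilt from some of the training examples and a message, and the remaining examples serve to evaluate it. The PAC-Bayes approach [McAllester, 1999] allows the classifier to be drawn from a posterior. When the two are combined, the number of examples available for evaluation becomes random.

Laviolette and Marchand [2007] handled this by rescaling the posterior, which puts the harmonic mean of that number in the denominator of the bound. Shah [2008] obtained point-wise bounds from Occam's Hammer [Blanchard and Fleuret, 2007], averaged them, and arrived at the same denominator. Germain et al. [2015] use the smallest such number instead. Known lower bounds concern schemes of a given size [Floyd and Warmuth, 1995, Hanneke and Kontorovich, 2019] or the mean squared error of $k$-fold cross-validation [Nachum et al., 2026]. They do not say whether the rescaling loses anything.

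There is reason to suspect that it does. Shah's prior is uniform over index sets of each size, yet the proofs never use this. Moreover, progressive validation [Blum et al., 1999] evaluates classifiers trained on nested prefixes of a sample while paying for confidence only once. PAC-Bayes bounds with sequentially learned priors [Haddouche and Guedj, 2022, Wu et al., 2024] also exploit nesting. They fix the order of the examples in advance, whereas a sample compression posterior chooses its index sets after seeing the data, and those need not be nested.

We give a lower bound for each distribution of the compression set size and show that it is attained under Shah's prior. When every compression set leaves out many more than $K+L$ examples, the leading terms of the existing bound are sharp for sparse schemes and whenever the divergence is large enough. When the number of examples left out is spread over many scales, the confidence term can be reduced by a logarithmic factor.

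Section 2 describes the setting, and Section 3 states the existing bound and defines $\Phi$. Section 4 derives the lower bounds. Section 5 derives the matching upper bounds, and Section 6 concludes.

## 2 Sample Compressed (SC) Gibbs Classifiers

Let $S=(\mathbf z_1,\dots,\mathbf z_m)\sim\mathcal D^m$ be a sample with labels in $\{-1,+1\}$. For $\mathbf i\subseteq[m]=\{1,\dots,m\}$, the *compression set* $\mathbf{z_i}$ lists the examples indexed by $\mathbf i$ in order. We write $\bar{\mathbf i}$ for the complement of $\mathbf i$ and call $n=m-|\mathbf i|$ the *hold-out size*. A reconstruction function maps $\mathbf{z_i}$ and a message $\sigma$ to a classifier $h$. Its true risk is $R(h)$, and $\hat R(h)$ is its error rate on $\mathbf z_{\bar{\mathbf i}}$. All maps are assumed measurable.

A *prior* has the form $P(\mathbf i,\sigma)=P_{\mathcal I}(\mathbf i)P(\sigma\mid\mathbf{z_i})$, with $P_{\mathcal I}$ independent of the data. A *posterior* $Q$ is any distribution on pairs $(\mathbf i,\sigma)$ with $n\ge1$, chosen after seeing $S$. The risks of its Gibbs classifier are

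$$R(G_Q)=\mathbf E_Q R(h),\qquad R_S(G_Q)=\mathbf E_Q\hat R(h).$$

A prior or posterior is *symmetric* if index sets of equal size have equal probability. The priors of Shah [2008, Equation 1] are symmetric. A symmetric posterior splits the sample at random and may then choose its message using all of $S$, as is done with data-dependent priors [Dziugaite et al., 2021].

Let $w$ be the law of $n$ under $Q$, let $W(t)=\sum_{n\le t}w_n$, and let $n_{\min}$ be the least $n$ with $w_n>0$. The *rescaled posterior* is

$$\overline Q(\mathbf i,\sigma)=\frac{N_1}{n}\,Q(\mathbf i,\sigma),\qquad\text{where}\quad \frac1{N_1}=\mathbf E_w\frac1n .$$

The earlier papers write $N_1$ as $m-d_{\overline Q}$.

We use the chain rule for $\mathrm{KL}$, the joint convexity of the binary divergence $\mathrm{kl}$, and the change of measure inequality

$$\mathbf E_\rho f\le \mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^{f}.\tag{1}$$

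We also use $\mathbf E\,e^{k\,\mathrm{kl}(\hat r\|r)}\le k+1$, where $\hat r$ is the mean of $k$ independent Bernoulli($r$) variables.

## 3 The PAC-Bayes Bound and its Effective Sample Size

**Theorem 1** *[Laviolette and Marchand, 2007] For any reconstruction function, any prior and $\delta\in(0,1]$, with probability at least $1-\delta$, every posterior satisfies*

$$\mathrm{kl}(R_S(G_Q)\|R(G_Q))\le\frac{\mathrm{KL}(\overline Q\|P)+\ln\frac{m+1}\delta}{N_1}.$$

Theorem 8 of Shah [2008] differs only in lower order terms. The denominator $N_1$ is one end of a family.

**Definition 2** *For $a\ge1$ let $F_a(t)=\mathbf E_w\big(1-a(1-t/n)_+\big)_+$. Set*

$$\frac1{N_a}=\max_{t\in[m]}\frac{F_a(t)}t,\qquad \frac1{N_\infty}=\max_{t\in[m]}\frac{W(t)}t,\qquad \Phi_w(K,L)=\inf_{a\ge1}\left[\frac{aK}{N_1}+\frac L{N_a}\right].$$

Note that $F_a$ is the distribution function of a point drawn uniformly from $[n-n/a,\,n]$ with $n\sim w$. For $a=1$ we have $F_1(t)/t=\mathbf E_w\min(1/t,1/n)$, so the two definitions of $N_1$ agree. For $a>1$ we have $W(t)\le F_a(t)\le W(\frac{at}{a-1})$, and hence

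$$(1-1/a)N_\infty\le N_a\le N_\infty.$$

Further, $n_{\min}\le N_\infty\le m$ and $W(y)\le\min(1,y/N_\infty)$ for all real $y>0$. Therefore

$$\frac1{N_1}=\int_{n_{\min}}^\infty\frac{W(y)}{y^2}\,dy\le\frac{1+\ln(m/n_{\min})}{N_\infty}.$$

Finally, $F_a(n_{\min})\ge1-a+an_{\min}/N_1$, which gives

$$\frac{aK}{N_1}+\frac L{N_a}\ge\frac{K+L}{N_1}+(a-1)\left[\frac{K+L}{N_1}-\frac L{n_{\min}}\right].$$

Together with the choices $a=1$ and $a=2$, these inequalities yield:

**Lemma 3** *For all $K,L\ge0$,*

$$\frac{K+L}{N_1\big(1+\ln\frac m{n_{\min}}\big)}\le\frac K{N_1}+\frac L{N_\infty}\le\Phi_w(K,L)\le\min\left\{\frac{K+L}{N_1},\ \frac{2K}{N_1}+\frac{2L}{N_\infty}\right\}.$$

*Moreover, $\Phi_w(K,L)=(K+L)/N_1$ whenever $(K+L)/N_1\ge L/n_{\min}$.*

For example, if $w$ is uniform on $[m]$, then $N_\infty=m$ while $N_1\sim m/\ln m$.

## 4 Lower Bounds for SC Gibbs Classifiers

Throughout this section the input is uniform on $[0,1]$ and the label is always $-1$. A set has *rate* $\rho$ if its measure is $1-e^{-\rho}$. Such a set misses $k$ independent inputs with probability $e^{-\rho k}$. Using disjoint groups of binary digits, we can form countably many independent sets with any prescribed rates. A classifier that predicts $+1$ exactly on a union of such sets, of total rate $r$, has risk $1-e^{-r}$.

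Classifiers with independent errors are the standard way to show that Occam bounds are tight [Langford, 2002]. Here we also use them as a random code, which compression sets of many different sizes decode to the same error set.

### 4.1 A Lower Bound for symmetric priors

Fix a law $w$ on $[m]$, a number $K\ge0$ and $\delta\le1/8$, and put $L=\ln\frac1{8\delta}$.

We first write $\Phi_w$ as a maximum. For integers $n_{\min}\le t\le s\le m$, let

$$k_{ts}=\frac1t\,\mathbf E_w\big[(1-t/n)_+\,I(n\le s)\big].$$

Consider the following linear program in nonnegative variables $K_0$ and $L_{ts}$:

$$\text{maximize}\ \ \frac{K_0}{N_1}+\sum L_{ts}\frac{W(s)}t\quad\text{subject to}\quad \frac{K_0}{N_1}+\sum L_{ts}k_{ts}\le\frac K{N_1},\quad\sum L_{ts}\le L.\tag{2}$$

Its dual minimizes $aK/N_1+bL$ subject to $a\ge1$ and $b\ge W(s)/t-ak_{ts}$ for all $t,s$. Since $1-a(1-t/n)_+$ is nonincreasing in $n$, the maximum over $s$ of this last right-hand side is $F_a(t)/t$. The restriction $t\ge n_{\min}$ loses nothing, because for $t\le n_{\min}$ the ratio $F_a(t)/t=\mathbf E_w(\frac{1-a}t+\frac an)_+$ is nondecreasing in $t$. Hence the value of (2) is $\Phi_w(K,L)$. There are two constraints, so we may fix an optimal solution with at most two nonzero variables.

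**The scheme.** We attach infinite sequences of sets to the nonzero variables, with all sets independent.

- If $L_{ts}>0$, there is one *shared* sequence of rate $\rho=L_{ts}/t$, used by every hold-out size $n\le s$. For this sequence put $b_n=e^{\rho(n-t)_+}$.
- If $K_0>0$, each size $n$ uses its own *private* sequence of rate $\rho=K_0/n$. For this sequence put $b_n=e^{K_0}$.

Each size uses at most two sequences, and a message consists of one integer $\sigma\ge0$ for each. From each sequence, the reconstruction function takes the $(\sigma+1)$-st set that misses the compression set (the empty set if there is none). It predicts $+1$ on the union of the sets taken.

The prior gives hold-out size $n$ probability $N_1w_n/n$ and is symmetric. Under it, the integers of the message are independent and geometric with means $b_n$. Since $b_n\ge 1$, each integer satisfies

$$-\ln P(\sigma)=\ln(1+b_n)+\sigma\ln(1+1/b_n)\le\ln(2b_n)+\sigma/b_n.\tag{3}$$

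**The posterior.** In each sequence, let $J$ be the index of the first set that misses all of $S$. It is almost surely finite. The posterior draws $n\sim w$ and a uniform $\mathbf i$ of size $m-n$. It then sends the number $\sigma$ of sets before the $J$-th that miss $\mathbf{z_i}$. The $J$-th set is thus reconstructed, and $R_S(G_Q)=0$.

A classifier of hold-out size $n$ has risk $1-e^{-r_n}$, where

$$r_n=\frac{K_0}n+\sum\frac{L_{ts}}t\,I(n\le s)\le\frac{K+L}{n_{\min}},\qquad\mathbf E_wr_n=\Phi_w(K,L).\tag{4}$$

The distributions $\overline Q$ and $P$ agree on index sets, so only the messages contribute to their divergence. Summing over the sequences in use, (2) gives

$$\mathbf E_{\overline Q}\sum\ln b_n=K_0+N_1\sum L_{ts}k_{ts}\le K.$$

By (3),

$$\mathrm{KL}(\overline Q\|P)\le K+2\ln2+\mathbf E_{\overline Q}\sum\sigma/b_n.\tag{5}$$

**The probability.** Let $\mathcal G$ be the event that $J-1\le e^{\rho(m-t)}$ in every shared sequence. The index $J$ is geometric with success probability $e^{-\rho m}$. One sequence therefore meets this condition with probability at least

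$$1-\exp(-e^{-\rho t})>\tfrac12e^{-L_{ts}}.$$

By independence, $\Pr(\mathcal G)>e^{-L}/4$.

Given $J$, each earlier set is conditioned to meet $S$, so it misses a fixed compression set with probability at most $e^{-\rho(m-n)}$. Hence $\mathbf E[\sigma\mid J]\le(J-1)e^{-\rho(m-n)}$. For a shared sequence this is at most $b_n$ on $\mathcal G$. A private sequence is independent of $\mathcal G$ and has $\mathbf EJ=e^{\rho m}$, so again $\mathbf E[\sigma\mid\mathcal G]\le b_n$.

Conditionally on $\mathcal G$, the last term of (5) thus has mean at most $2$. It is then at most $4$ with conditional probability at least $1/2$. Applying $r-r^2/2\le1-e^{-r}\le r$ to (4), we obtain:

**Theorem 4** *Let $w$ be any law on $[m]$, let $K\ge0$ and $\delta\in(0,\frac18]$, and put $L=\ln\frac1{8\delta}$ and $\eta=(K+L)/n_{\min}$. There are a distribution, a reconstruction function, a symmetric prior, and an algorithm returning symmetric posteriors with hold-out law $w$, such that with probability greater than $\delta$,*

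$$R_S(G_Q)=0,\qquad\mathrm{KL}(\overline Q\|P)\le K+6,\qquad\Big(1-\frac\eta2\Big)\Phi_w(K,L)\le R(G_Q)\le\Phi_w(K,L).$$

Suppose that $B(w,\mathrm{KL}(\overline Q\|P),\delta)$ can replace the right-hand side of Theorem 1 for symmetric priors, and that $B$ is nondecreasing in the divergence. Since $\mathrm{kl}(0\|r)\ge r$, it follows that

$$B(w,K+6,\delta)\ge(1-\eta/2)\,\Phi_w(K,L).$$

For small $\eta$, Lemma 3 then limits any improvement of the leading terms $(K+L)/N_1$ to a factor $1+\ln(m/n_{\min})$. This factor tends to $1$ for compression sets of size $o(m)$. When $K\ge L(N_1/n_{\min}-1)$, not even the leading constant can be improved.

### 4.2 A Lower Bound for priors without symmetry

Any gain must come from the symmetry of the prior. Suppose that $w$ is supported on $M$ sizes whose sum is at most $m$, and fix disjoint blocks $B_n\subseteq[m]$ with $|B_n|=n$. Let $p=\lceil\frac1{2\delta}\rceil-1$, and assume $L'=\ln\frac p{\ln(2M)}>0$.

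For each $n$, take $p$ independent sets of rate $L'/n$, indexed by the residues modulo $p$. Let $J_n$ be the index of the first one that misses the inputs in $B_n$. This index fails to exist with probability $(1-e^{-L'})^p\le\frac1{2M}$. Consequently there is a residue $c$ such that, with probability at least $\frac1{2p}>\delta$, all the $J_n$ exist and sum to $c$.

We now use the modular sum strategy familiar from hat-guessing puzzles. Given the examples outside $B_n$, the reconstruction function computes the other indices and solves for $J_n$, assuming that the sum is $c$. It predicts $+1$ on the set with that index. On the event above, all $M$ reconstructions are correct at once. Letting $Q$ choose $\bar{\mathbf i}=B_n$ with probability $w_n$ gives:

**Theorem 5** *Suppose the $M$ sizes in the support of $w$ sum to at most $m$, and $L'>0$. There is a scheme without messages, whose prior $P=\overline Q$ need not be symmetric, such that with probability greater than $\delta$,*

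$$R_S(G_Q)=0,\qquad R(G_Q)=\mathbf E_w\big(1-e^{-L'/n}\big)\ge\Big(1-\frac{L'}{2n_{\min}}\Big)\frac{L'}{N_1}.$$

This covers the sizes $n_{\min},2n_{\min},\dots,2^{M-1}n_{\min}$ with $w_n\propto n$, for which $N_\infty\ge MN_1/2$.

## 5 Attaining the Lower Bound

From now on the prior is symmetric and $L=\ln\frac1\delta$. We may assume that all divergences from the prior are finite.

### 5.1 A PAC-Bayes Bound for symmetric posteriors

We combine progressive validation with Hoeffding's [1963] averaging over permutations. Fix a *chain* $0=n_0<n_1<\dots<n_k\le m$ with $k\ge1$. For a permutation $\pi$ of $[m]$, let

$$\bar{\mathbf i}_l=\pi(\{1,\dots,n_l\}),\qquad A_l=\pi(\{n_{l-1}+1,\dots,n_l\}).$$

With $R_{A_l}$ the error rate on the examples indexed by $A_l$, define

$$\Xi(S)=\mathbf E_\pi\prod_{l=1}^k\frac1{m+1}\,\mathbf E_{\sigma\sim P(\cdot\mid\mathbf z_{\mathbf i_l})}\exp\Big(|A_l|\,\mathrm{kl}\big(R_{A_l}(h)\|R(h)\big)\Big).$$

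The $l$-th factor does not involve the examples in $A_1,\dots,A_{l-1}$, and its integral over those in $A_l$ is at most $1$. Integrating over $A_1,A_2,\dots$ in this order gives $\mathbf E\,\Xi\le1$.

The weights $(2m)^{-k}$ of all chains sum to $(1+\frac1{2m})^m-1<1$. Hence, with probability at least $1-\delta$, every chain has $\Xi(S)\le(2m)^k/\delta$. Fix such a sample.

Let $Q$ be symmetric. Write $Q_n$ for its conditional law given hold-out size $n$, and $P_n$ for a uniform index set of size $m-n$ followed by the message prior. Take $Q_n=P_n$ if $w_n=0$. Put

$$\gamma_n=\mathrm{kl}\big(R_S(G_{Q_n})\|R(G_{Q_n})\big),\qquad K_n=\mathrm{KL}(Q_n\|P_n)+\ln\big(2m(m+1)\big).$$

In $\ln\Xi$, move the logarithm inside $\mathbf E_\pi$ by Jensen's inequality, and apply (1) to each factor. The set $\bar{\mathbf i}_l$ is uniform and $A_l$ is a uniform subset of it. Convexity of $\mathrm{kl}$ therefore gives, for every chain,

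$$\sum_{l=1}^k\big[(n_l-n_{l-1})\gamma_{n_l}-K_{n_l}\big]\le L.\tag{6}$$

We next find numbers $c_1\ge\dots\ge c_m\ge c_{m+1}=0$ such that

$$\sum_{j\le n}(\gamma_n-c_j)_+\le K_n\quad\text{for all }n,\qquad\sum_jc_j\le L.\tag{7}$$

This is a duality of the kind known for economic lot sizing [Krarup and Bilde, 1977], and we prove it directly. Start from $c=0$. For $n=1,\dots,m$, replace $c_j$ by $\max(c_j,\ell_n)$ for all $j\le n$, where $\ell_n\ge0$ is the least level at which the $n$-th constraint holds. At the end, $c_j=\max_{n\ge j}\ell_n$ and all $m$ constraints hold.

Call $n$ a *drop* if $c_n>c_{n+1}$. At a drop we have $\ell_n=c_n>0$, and later steps leave $c_1,\dots,c_n$ unchanged. The $n$-th constraint is therefore an equality, and $c_n<\gamma_n$ because $K_n>0$. Let $n'$ be the largest $j<n$ with $c_j\ge\gamma_n$, or $0$ if there is none. Then $n'$ is a drop or $0$, and

$$\sum_{n'<j\le n}c_j=(n-n')\gamma_n-K_n.$$

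If $c\neq0$, start at the last drop and iterate. This expresses $\sum_jc_j$ as the left-hand side of (6) for some chain, which proves (7).

The $n$-th constraint implies $\int_{n-n/a}^n(\gamma_n-c_{\lceil y\rceil})\,dy\le K_n$. Multiply by $aw_n/n$ and sum over $n$:

$$\sum_nw_n\gamma_n\le a\sum_n\frac{w_nK_n}n+\sum_t(c_t-c_{t+1})F_a(t)\le a\sum_n\frac{w_nK_n}n+\frac L{N_a}.$$

The last step uses $F_a(t)\le t/N_a$ and $\sum_tt(c_t-c_{t+1})=\sum_tc_t$. The chain rule gives $\sum_n\frac{N_1w_n}n\mathrm{KL}(Q_n\|P_n)\le\mathrm{KL}(\overline Q\|P)$. One more use of convexity yields:

**Theorem 6** *For any reconstruction function, any symmetric prior and $\delta\in(0,1]$, with probability at least $1-\delta$, every symmetric posterior satisfies*

$$\mathrm{kl}(R_S(G_Q)\|R(G_Q))\le\Phi_w\Big(\mathrm{KL}(\overline Q\|P)+\ln\big(2m(m+1)\big),\ \ln\tfrac1\delta\Big).$$

The law $w$ may depend on the sample. The choice $a=1$ in $\Phi_w$ recovers Theorem 1, with an extra $\ln(2m)$ in the numerator. Theorems 4 and 6 differ only by the factor $1-\eta/2$, an additive $O(\ln m)$ in the first argument, and an additive $\ln8$ in the second.

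### 5.2 Sharing a sample among sets that are not nested

An arbitrary posterior may favor hold-out sets that no single permutation makes nested. We will instead assign each example to at most one classifier, which is tested on it, while keeping the law of each hold-out set intact.

Fix $\epsilon\in(0,\frac12]$ and numbers $0<\alpha_1<\dots<\alpha_M<1$ with $\alpha_{j+1}=(1+\epsilon)\alpha_j$. Put $\theta=\epsilon(1-\epsilon)/(1+\epsilon)$, so that

$$\theta\sum_{s\le j}\alpha_s\le(1-\epsilon)\alpha_j.\tag{8}$$

The symbol $\lesssim$ hides factors that depend only on $\epsilon$.

**One example.** Let $q\in[0,1]^M$ and $B=\sum_j\mathrm{kl}(q_j\|\alpha_j)$. We define a law $\Gamma_q$ for an *owner* $o\in\{0,\dots,M\}$ and bits $u_1,\dots,u_M$.

Let $j_0$ be the largest $j$ with $|q_j-\alpha_j|>\epsilon\alpha_j/2$, or $0$ if there is none. Put

$$g_j=\theta q_j\,I(j>j_0),\qquad G_j=\sum_{s\le j}g_s.$$

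For $j\le j_0$ we have $G_j=0$. For $j>j_0$, (8) gives $G_j\le(1+\frac\epsilon2)(1-\epsilon)\alpha_j\le(1-\frac\epsilon2)\alpha_j\le q_j$.

Draw $o=j$ with probability $g_j$, and $o=0$ with the remaining probability. Set $u_j=1$ if $1\le o\le j$. Otherwise set $u_j=1$ with probability $(q_j-G_j)/(1-G_j)$, independently over $j$. Then $\Pr(u_j=1)=q_j$.

We compare $\Gamma_q$ with $\Gamma_\alpha$, whose parameters we denote by $g^0_j=\theta\alpha_j$ and $G^0_j$. Let $\Delta(x,y)=x\ln(x/y)-x+y$. It satisfies

$$(\sqrt x-\sqrt y)^2\le\Delta(x,y)\le\frac{(x-y)^2}y,\qquad\mathrm{kl}(x\|y)=\Delta(x,y)+\Delta(1-x,1-y).$$

The first inequality gives $\alpha_{j_0}\lesssim B$ when $j_0\ge1$. It also gives $q_j\le2\alpha_j+2\Delta(q_j,\alpha_j)$ for all $j$, and $(q_j-\alpha_j)^2/\alpha_j\le5\Delta(q_j,\alpha_j)$ for $j>j_0$. Since the $\alpha_j$ are geometric,

$$\sum_{j\le j_0}(\alpha_j+q_j)+\sum_{j>j_0}\frac{(q_j-\alpha_j)^2}{\alpha_j}\lesssim B.\tag{9}$$

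In the chain rule for $\mathrm{KL}(\Gamma_q\|\Gamma_\alpha)$, the owner contributes $\sum_j\Delta(g_j,g_j^0)+\Delta(1-G_M,1-G_M^0)$. The bit $u_j$ contributes

$$\Delta(q_j-G_j,\alpha_j-G^0_j)+\Delta(1-q_j,1-\alpha_j)-\Delta(1-G_j,1-G_j^0).$$

The negative term for $j=M$ cancels the owner's last term. Dropping the other negative terms,

$$\mathrm{KL}(\Gamma_q\|\Gamma_\alpha)\le B+\sum_j\Delta(g_j,g_j^0)+\sum_j\Delta(q_j-G_j,\alpha_j-G_j^0).$$

The terms of the first sum are $\theta\alpha_j$ for $j\le j_0$ and $\theta\Delta(q_j,\alpha_j)$ otherwise, so that sum is $\lesssim B$.

In the second sum, $\epsilon\alpha_j\le\alpha_j-G_j^0\le\alpha_j$ by (8). A term with $j\le j_0$ is at most $\Delta(q_j,\alpha_j)+q_j\ln\frac1\epsilon$. A term with $j>j_0$ is at most

$$\frac{2(q_j-\alpha_j)^2+2(G_j-G_j^0)^2}{\epsilon\alpha_j}.$$

Put $y_s=|g_s-g_s^0|/\sqrt{\alpha_s}$. Then $\sum_sy_s^2\lesssim B$ by (9), and

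$$\frac{|G_j-G_j^0|}{\sqrt{\alpha_j}}\le\sum_{s\le j}(1+\epsilon)^{-(j-s)/2}\,y_s.$$

Young's convolution inequality gives $\sum_j(G_j-G_j^0)^2/\alpha_j\lesssim B$. With (9), we have proved:

**Lemma 7** *Under $\Gamma_q$, $\Pr(u_j=1)=q_j$, and $u_j=1$ whenever $1\le o\le j$. Moreover $g_j=\Pr(o=j)\le\theta q_j$, and*

$$\mathrm{KL}(\Gamma_q\|\Gamma_\alpha)+\sum_j(\theta q_j-g_j)\lesssim\sum_j\mathrm{kl}(q_j\|\alpha_j).$$

**The whole sample.** A *score* is a function $f\le2$ on examples with $\mathbf E_{\mathcal D}e^f\le1$. A *test of density $\alpha$* is a law $\Pi_S$ on pairs $(U,\xi)$ with the following properties:

- The set $U$ contains each index of $[m]$ independently with probability $\alpha$.
- Given $U$, the law of $\xi$ depends on $S$ only through the examples outside $U$.
- The pair $(U,\xi)$ and those examples determine a score $f$.

Let $\Pi^1,\dots,\Pi^M$ be tests of densities $\alpha_1,\dots,\alpha_M$. In the *reference experiment*, draw $(o_i,u_{1i},\dots,u_{Mi})\sim\Gamma_\alpha$ independently for each $i\in[m]$. Put $U_j=\{i:u_{ji}=1\}$ and $A_j=\{i:o_i=j\}$. Then draw each $\xi_j$ independently from $\Pi_S^j(\cdot\mid U_j)$, obtaining scores $f_j$. Define

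$$\Xi(S)=\mathbf E_{\rm ref}\exp\Big(\sum_j\sum_{i\in A_j}f_j(\mathbf z_i)\Big).$$

The $A_j$ are disjoint and $A_1\cup\dots\cup A_j\subseteq U_j$. Fixing these sets and integrating over $A_1,A_2,\dots$ as in Section 5.1 gives $\mathbf E\,\Xi\le1$.

Now fix $S$ and arbitrary laws $\rho^1,\dots,\rho^M$ on pairs $(U,\xi)$. We couple them one index at a time, following the method of Marton [1986]. At index $i$, let $q_{ji}$ be the probability under $\rho^j$ that $i\in U$, given that $U\cap[i-1]$ equals the part of $U_j$ already drawn. Draw $(o_i,u_{1i},\dots,u_{Mi})$ from $\Gamma_{(q_{1i},\dots,q_{Mi})}$, whose owner probabilities we call $g_{ji}$. At the end, draw each $\xi_j$ independently from $\rho^j(\cdot\mid U_j)$.

Each pair $(U_j,\xi_j)$ then has law $\rho^j$. Write $T=\sum_j\mathrm{KL}(\rho^j\|\Pi^j_S)$. By the chain rule, $\sum_{j,i}\mathbf E\,\mathrm{kl}(q_{ji}\|\alpha_j)\le T$. Lemma 7 and the chain rule now show that this experiment has divergence $\lesssim T$ from the reference experiment, and that $\sum_{j,i}\mathbf E(\theta q_{ji}-g_{ji})\lesssim T$.

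Given everything drawn at indices up to $i$, the law of $(U_j,\xi_j)$ is $\rho^j$ conditioned on $U_j\cap[i]$. This is because each later bit of $U_j$ has a conditional probability that depends only on the earlier bits of $U_j$. On the event $u_{ji}=1$, the conditional mean of $f_j(\mathbf z_i)$ is therefore a number $\phi_{ji}\le2$ determined before index $i$. Since $o_i=j$ forces $u_{ji}=1$,

$$\theta\,\mathbf E\big[I(i\in U_j)f_j(\mathbf z_i)\big]-\mathbf E\big[I(i\in A_j)f_j(\mathbf z_i)\big]=\mathbf E\big[(\theta q_{ji}-g_{ji})\phi_{ji}\big]\le2\,\mathbf E(\theta q_{ji}-g_{ji}).$$

(If the first expectation is $-\infty$, the lemma below is trivial.) Summing over $i$ and $j$ and applying (1) gives:

**Lemma 8** *There is $A\ge1$, depending only on $\epsilon$, with the following property. For any tests of densities $\alpha_1,\dots,\alpha_M$, there is $\Xi\ge0$ with $\mathbf E\,\Xi(S)\le1$ such that, for all $S$ and all $\rho^1,\dots,\rho^M$,*

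$$\sum_j\Big[\theta\,\mathbf E_{\rho^j}\sum_{i\in U}f(\mathbf z_i)-A\,\mathrm{KL}(\rho^j\|\Pi_S^j)\Big]\le\ln\Xi(S).$$

### 5.3 A PAC-Bayes Bound for arbitrary posteriors

Scores must be bounded above, so we work with a truncated divergence:

$$\psi(q,r)=\sup_{0\le\lambda\le1,\ \mu\ge0}\Big[(1-q)\lambda-q\mu+1-(1-r)e^\lambda-re^{-\mu}\Big].\tag{10}$$

It is jointly convex, nondecreasing in $r$, and takes values in $[0,2]$. For $q\le r\le\frac12$ it equals $\mathrm{kl}(q\|r)$, as one sees by taking $\lambda=\ln\frac{1-q}{1-r}$ and $\mu=\ln\frac rq$ (a limit if $q=0$). We abbreviate $\psi(h)=\psi(\hat R(h),R(h))$.

Given $h$ and $(\lambda,\mu)$, let $f(\mathbf z)$ be the bracket in (10) with $r=R(h)$ and $q=I(h\text{ errs on }\mathbf z)$. This is a score, because $ye^{1-y}\le1$ for all $y$. Its average over $\mathbf z_{\bar{\mathbf i}}$ is the bracket at $q=\hat R(h)$.

**One test for each scale.** Let $x_j=\epsilon(1+\epsilon)^{j-1}$, let $M$ be the largest index with $x_M<m$, and put $\alpha_j=x_j/m$. Let $P_j$ be the prior conditioned on the window $x_j<n<x_{j+1}/\epsilon$. Windows of prior mass zero are ignored. Each $n$ lies in $\lesssim1$ windows.

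Fix $j$ and write $x=x_j$. For a classifier $h$ and an integer $k\ge1$, take the largest fraction $q\in[0,1]$ with denominator at most $m$ such that $\psi(q,R(h))>k/x$. In a fixed enumeration, take the first rational pair $(\lambda,\mu)$ whose bracket exceeds $k/x$ at this $q$. Call the resulting score $f_{h,k}$. If there is no such $q$, or if $k=0$, put $f_{h,k}=0$. The bracket is nonincreasing in $q$, so $f_{h,k}$ averages at least $k/x$ over $\mathbf z_{\bar{\mathbf i}}$ whenever $k=0$ or $k<x\psi(h)$.

The test $\Pi^j$ draws $U$ with density $\alpha_j$, and independently draws $n$ according to $P_j$. If $|U|>n$, its score is $0$. Otherwise it draws $\bar{\mathbf i}$ uniformly among the supersets of $U$ of size $n$, a message from the prior, and $k\ge0$ with probability $\frac1{(k+1)(k+2)}$. Its score is then $f_{h,k}$.

Let $b$ be the Binomial$(m,\alpha_j)$ law. Since the prior is symmetric, this test gives an outcome with $U\subseteq\bar{\mathbf i}$ the weight

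$$P_j(\mathbf i,\sigma)\cdot\frac{b(|U|)}{\binom n{|U|}}\cdot\frac1{(k+1)(k+2)}.$$

Given $Q\ll P_j$, define $\rho^j$ as follows. Draw $(\mathbf i,\sigma)\sim Q$ and set $k=\max(0,\lceil x\psi(h)\rceil-1)$. Let $U$ be a uniform subset of $\bar{\mathbf i}$ whose size has law $b$ conditioned on being at most $n$.

A binomial variable is at most the ceiling of its mean with probability at least $\frac12$ [Kaas and Buhrman, 1980]. Since $n>x$,

$$\mathrm{KL}(\rho^j\|\Pi_S^j)\le\mathrm{KL}(Q\|P_j)+\mathbf E_Q\ln\big(2(k+1)(k+2)\big).$$

Under $b$, the mean of $(x-|U|)_+$ is at most $\sqrt x/2$. The conditioned size therefore has mean at least $x-\sqrt x$. Using $k\le2x$,

$$\mathbf E_{\rho^j}\sum_{i\in U}f(\mathbf z_i)\ge\mathbf E_Q\big(k-\sqrt{2k}\big).$$

Put $\beta=(1-\epsilon)\theta$. Choose $A'\ge A$, depending only on $\epsilon$, so that for all $k\ge0$,

$$\theta(k-\sqrt{2k})-A\ln\big(2(k+1)(k+2)\big)\ge\beta(k+1)-A'.$$

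Define

$$X_j=\sup_Q\Big[\beta x_j\,\mathbf E_Q\psi(h)-A'\big(\mathrm{KL}(Q\|P_j)+1\big)\Big].$$

For a set $\mathcal J$ of scales, apply Lemma 8 with zero scores and $\rho^j=\Pi^j_S$ outside $\mathcal J$. Since $k+1\ge x\psi(h)$, we obtain a variable $\Xi_{\mathcal J}$ with

$$\exp\sum_{j\in\mathcal J}X_j\le\Xi_{\mathcal J},\qquad\mathbf E\,\Xi_{\mathcal J}\le1.\tag{11}$$

**Weighting the scales.** Let $p_j$ be the prior mass of window $j$ divided by the total $\Lambda\lesssim1$ of these masses. For each integer $\tau\ge1$, expand $\prod_j(1+\tau p_je^{X_j})$ and apply (11). The product is dominated by a variable of mean at most $\prod_j(1+\tau p_j)\le e^\tau$. Markov's inequality at levels $\delta2^{-\tau}$ shows that, with probability at least $1-\delta$,

$$\sum_j\ln(1+\tau p_je^{X_j})\le L+2\tau\qquad\text{for all }\tau.$$

Fix such a sample. Let $\nu$ be a probability vector on the scales, with largest entry $\nu_*$. For $v\in[0,1]$ we have $\ln(1+y)\ge v\ln(y/v)$. Use this with $v=\nu_j/\nu_*$ and $\tau=\lceil1/\nu_*\rceil$, and multiply by $\nu_*$:

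$$\sum_j\nu_jX_j\le\mathrm{KL}(\nu\|p)+4+\nu_*L.\tag{12}$$

**Distributing a posterior over the scales.** Let $Q$ be any posterior. Draw $(\mathbf i,\sigma)\sim Q$, draw $u$ uniformly from $(W(n-1),W(n)]$, and put

$$y=(1-\epsilon)N_\infty u+\epsilon n.$$

Then $\epsilon n<y\le n$, because $N_\infty W(n)\le n$. Assign the draw to the scale $j$ with $x_j<y\le x_{j+1}$. Its hold-out size lies in window $j$. Let $\omega_j$ be the probability of scale $j$, and $Q_j$ the law of $(\mathbf i,\sigma)$ given that scale.

The variable $u$ is uniform on $(0,1]$, and $y$ increases with $u$ at slope at least $(1-\epsilon)N_\infty$. Since $x_{j+1}-x_j=\epsilon x_j$,

$$\frac{\omega_j}{x_j}\le\frac\epsilon{(1-\epsilon)N_\infty}.\tag{13}$$

Put $Z=\sum_j\omega_j/x_j$ and $\nu_j=\omega_j/(Zx_j)$. In window $j$ we have $1\le n/x_j\le2/\epsilon$, so $1\le ZN_1\le2/\epsilon$. Consider the laws $\tilde Q=\nu_jQ_j$ and $\tilde P=p_jP_j$ on triples $(j,\mathbf i,\sigma)$. The definition of $X_j$, together with (12), (13) and the chain rule, gives

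$$\beta\,\mathbf E_Q\psi(h)=Z\sum_j\nu_j\,\beta x_j\mathbf E_{Q_j}\psi(h)\le Z\big[A'\,\mathrm{KL}(\tilde Q\|\tilde P)+A'+4\big]+\frac{\epsilon L}{(1-\epsilon)N_\infty}.$$

Finally, on window $j$ we have $\tilde P=P/\Lambda$ and

$$\tilde Q=\Pr(j\mid n)\,\frac{n}{ZN_1x_j}\,\overline Q\le\frac2\epsilon\Pr(j\mid n)\,\overline Q.$$

Therefore

$$\mathrm{KL}(\tilde Q\|\tilde P)\le\ln_+\frac{2\Lambda}\epsilon+\frac2\epsilon\,\mathbf E_{\overline Q}\ln_+\frac{d\overline Q}{dP}\lesssim\mathrm{KL}(\overline Q\|P)+1.$$

The last step uses $-t\ln t\le1/e$, as in Shah [2008, Equation 7].

After dividing by $\beta$, the coefficient of $L/N_\infty$ is $(1+\epsilon)/(1-\epsilon)^3$, which tends to $1$ as $\epsilon\to0$. By convexity, $\psi(R_S(G_Q),R(G_Q))\le\mathbf E_Q\psi(h)$. Write $\mathrm{kl}_+(q\|r)$ for $\mathrm{kl}(q\|r)$ when $q\le r$, and for $0$ otherwise. Renaming $\epsilon$, we arrive at:

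**Theorem 9** *For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For any reconstruction function, any symmetric prior and $\delta\in(0,1]$, with probability at least $1-\delta$, every posterior satisfies*

$$\mathrm{kl}_+\Big(R_S(G_Q)\,\Big\|\,\min\{R(G_Q),\tfrac12\}\Big)\le C_\epsilon\,\frac{\mathrm{KL}(\overline Q\|P)+1}{N_1}+(1+\epsilon)\,\frac{\ln\frac1\delta}{N_\infty}.$$

For $\epsilon=1$, Lemma 3 shows that the right-hand side is within an absolute constant of $\Phi_w(\mathrm{KL}(\overline Q\|P)+1,\ln\frac1\delta)$. It thus matches Theorem 4 up to constants when $\eta\le1$. For instance, let $w$ be uniform on $[m]$, let $\mathrm{KL}(\overline Q\|P)=O(1)$, and let $\delta=1/m$. Theorem 1 and Shah's bound are then of order $(\ln m)^2/m$, whereas Theorem 9 is of order $(\ln m)/m$.

The constant $C_\epsilon$ must grow as $\epsilon\to0$. Put mass $\frac1{1+\gamma}$ on $n_{\min}$ and the rest on $(1+\gamma)n_{\min}$, so that

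$$N_\infty=(1+\gamma)n_{\min},\qquad \frac{n_{\min}}{N_1}=1-\frac{\gamma^2}{(1+\gamma)^2}.$$

Choose $K$ with $(K+L)/N_1=L/n_{\min}$, so that $\Phi_w(K,L)=L/n_{\min}$ by Lemma 3. Comparing Theorems 4 and 9 as $L\to\infty$ and $n_{\min}/L\to\infty$ gives

$$1\le\frac{1+\epsilon}{1+\gamma}+C_\epsilon\frac{\gamma^2}{(1+\gamma)^2}.$$

Letting $\gamma\to2\epsilon$ through rational values shows that $C_\epsilon\ge\frac1{4\epsilon}$.

## 6 Conclusion

The rescaled posterior charges the divergence and the confidence at the same rate, $1/(m-d_{\overline Q})$. This rate is necessary for the divergence. Under a symmetric prior, the confidence term needs only a rate arbitrarily close to $\max_tQ(m-|\mathbf i|\le t)/t$, at the price of a larger constant on the divergence. For symmetric posteriors, $\Phi_w$ gives this exchange with sharp leading constants. The gain is negligible for sparse schemes and becomes logarithmic when the hold-out size ranges over many scales.

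Our lower bound is a worst case over reconstruction functions. It is attained at zero empirical risk and is informative when the hold-out sizes exceed $K+L$. We have not optimized $C_\epsilon$, so Theorem 9 improves the order of the bound and is not meant for numerical use. Whether the sharp constants of Theorem 6 hold for all posteriors of risk at most $1/2$ remains open.

## References

Gilles Blanchard and François Fleuret. Occam's hammer. In *COLT*, 2007.

Avrim Blum, Adam Kalai, and John Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

Gintare Karolina Dziugaite, Kyle Hsu, Waseem Gharbieh, Gabriel Arpino, and Daniel M. Roy. On the role of data in PAC-Bayes bounds. In *AISTATS*, 2021.

Sally Floyd and Manfred Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

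Pascal Germain, Alexandre Lacasse, François Laviolette, Mario Marchand, and Jean-Francis Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16, 2015.

Maxime Haddouche and Benjamin Guedj. Online PAC-Bayes learning. In *NeurIPS*, 2022.

Steve Hanneke and Aryeh Kontorovich. A sharp lower bound for agnostic learning with sample compression schemes. In *ALT*, 2019.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

Jakob Krarup and Ole Bilde. Plant location, set covering and economic lot size: An O(mn)-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben*, volume 3. Birkhäuser, 1977.

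John Langford. *Quantitatively Tight Sample Complexity Bounds*. PhD thesis, Carnegie Mellon University, 2002.

François Laviolette and Mario Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *Journal of Machine Learning Research*, 8:1461–1487, 2007.

Nick Littlestone and Manfred Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

Katalin Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

David McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

Ido Nachum, Rüdiger Urbanke, and Thomas Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

Mohak Shah. Risk bounds for randomized sample compressed classifiers. In *NIPS*, 2008.

Yi-Shan Wu, Yijie Zhang, Badr-Eddine Chérief-Abdellatif, and Yevgeny Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. In *NeurIPS*, 2024.
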